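\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{pb}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks
\begin{document}

\title{Optimal Scaling of Worst-Sensor Freshness in Scheduled Rayleigh Fading Networks with Imperfect Channel State, Feedback and Average Power Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station collects fixed-length updates from $N$ sensors over i.i.d.\ Rayleigh block fading. It has channel estimates with error variance $\sigma^2$, bandwidth proportional to $N$ and noiseless feedback, and it may schedule a fixed fraction $\alpha$ of the sensors in each slot. Each sensor has a fixed average power budget and no peak limit. We study the smallest deadline within which the \emph{Age of Information} of all sensors can be kept with a fixed probability, when a wrongly decoded update counts as stale. Optimized over all pilots, codes, power controls and schedulers, and uniformly in $\sigma$, this deadline is
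\[
\max\Big\{\log_\beta\Big(1+\frac{\ln N}{\ln(e/\sigma^2)}\Big),\ \frac1\alpha\log_\beta\big(1+\sigma^2\ln N\big)\Big\}+O(\log\log\log N),
\]
where $\beta=1+L+\dots+L^r$ for $L$ receive antennas and $r$ feedback rounds per slot. Thus any fixed estimation error makes the scheduling constraint cost the full factor $1/\alpha$. For $\sigma^2=(\ln N)^{-\gamma}$, the constraint is free to first order exactly when $\gamma\ge1-\alpha$. With one antenna and no scheduling constraint we find the deadline to within an additive constant. It then falls to $\log^*N+O(1)$ for perfect estimates.
\end{abstract}

\section{Introduction}

A controller that acts on many wireless sensors often needs all of their readings, or all but a few, to be recent and correct. The sensors have little power, only some of them can be scheduled at a time, and their channels are seen through noisy estimates. It is therefore important to know how fresh the whole network can be kept, and how accurate the estimates have to be.

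Freshness is usually measured by the Age of Information (AoI) \cite{kaul}. Scheduling for small average AoI has been studied without channel state information \cite{kadota}, with it \cite{talak}, and under power constraints \cite{tangjsac}. Our starting point is the work of Tang, Wang, Ciblat and Song \cite{tang}. There a base station (BS) estimates $N$ fading channels in each slot and schedules $M$ power constrained sensors, and $N$ grows with $M/N$ fixed. Later work on related large systems treats heterogeneous users \cite{zhang}, individual constraints \cite{zamir} and smaller optimality gaps \cite{hong}. Order statistics of the age have also been considered \cite{baeza}. The scheduling results take the physical layer as given. In \cite{tang}, estimation and decoding errors enter through a table of loss probabilities, and the BS always knows whether a packet was lost. Such a model cannot say what imperfect estimates cost when pilots, codes and powers are chosen freely.

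Information theory gives partial answers for a single link. With feedback and an average power constraint, rare high-energy corrections make the error probability of the Gaussian channel decay like a tower of exponentials \cite{zigangirov,gallager}, improving on \cite{sk}. Power control over fading is treated in \cite{caire}, with mismatched channel state in \cite{kim}, and with retransmissions in \cite{elgamal}. With many users and no feedback, vanishing joint error probability at a positive rate per unit energy requires energy $\Omega(\log N)$ per user \cite{ravi}. Much of that literature uses a per-user error criterion instead \cite{polyanskiy,kowshik}.

In this paper we keep the slot structure and the two constraints of \cite{tang}, and replace the loss table by the Rayleigh fading multiple-access channel. Updates have fixed length, feedback is noiseless, bandwidth is proportional to $N$, and power is limited only on average. For each $k$ we determine the best deadline for the $k$-th stalest sensor, uniformly in the estimation error, up to an additive term that grows like $\log\log\log(N/k)$ (Theorem~\ref{th:main}). The answer is the larger of two terms. The first is due to a few sensors whose fades are too deep for the estimate to resolve. The second is due to sensors that look healthy. The BS cannot exclude that such a sensor was in a deep fade and that only noise was received, so it must keep scheduling nearly everybody. This second term carries the factor $N/M$, and it stops dominating at a sharp level of estimation accuracy.

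Several ingredients are borrowed. Rare corrections and the comparison of two codewords come from \cite{zigangirov,gallager}, truncated channel inversion from \cite{caire}, and pooling from group testing \cite{aldridge}. The exponent $L+\dots+L^r$ is the diversity of power controlled retransmission in \cite{elgamal}. We do not claim these single-link effects as new. Our contributions are two converses that hold for every policy on the shared channel, a policy that matches both within linear bandwidth and the hard scheduling constraint, and the resulting law.

Section II gives the model. Section III derives the lower bounds, constructs the policy and states the main theorem. Section IV discusses consequences and limitations, and Section V concludes. The longest proof is in the Appendix.

\emph{Notations:} $\|\cdot\|$ is the Euclidean or Frobenius norm, $(\cdot)^H$ is the conjugate transpose, and $\mathcal{CN}$ is the circular complex Gaussian law. We write $\log^+=\max\{\log,0\}$, and $\log^*x$ is the number of times $\ln$ must be applied to $x$ to obtain a value at most $1$. We use the bounded differences inequality \cite{mcdiarmid}: if a function of $j$ independent variables changes by at most $d$ when one variable changes, it exceeds its mean by $s$ with probability at most $\exp(-2s^2/(jd^2))$.

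\section{System Model}

\subsection{Network Model}

In slot $t=1,2,\dots$, sensor $n\in\{1,\dots,N\}$ observes a sample $b_n(t)$, uniform on $\{0,1\}^B$. The BS has $L$ antennas. The channel of sensor $n$ during slot $t$ is
\[
h_n(t)=g_n(t)+e_n(t),\qquad g_n(t)\sim\mathcal{CN}(0,(1-\sigma^2)I_L),\quad e_n(t)\sim\mathcal{CN}(0,\sigma^2I_L).
\]
The estimates $g_n(t)$ are given free of charge to the BS and all sensors at the start of the slot. They are perfect if $\sigma=0$ and useless if $\sigma=1$. The BS then schedules a set $\mathcal G(t)$ of sensors, subject to
\begin{equation}
|\mathcal G(t)|\le M=\lceil\alpha N\rceil\quad\text{in every slot.}\label{eq:grant}
\end{equation}

A slot consists of $r$ rounds of $W\ge\kappa N$ channel uses. In round $i$, sensor $n$ sends $X_{n,t,i}\in\mathbb C^W$, which must be zero if $n\notin\mathcal G(t)$. The BS receives the $L\times W$ matrix
\[
Y_{t,i}=\sum_{n=1}^Nh_n(t)X_{n,t,i}^H+Z_{t,i},
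\]
where $Z_{t,i}$ has $\mathcal{CN}(0,1)$ entries. All samples, estimates, estimation errors and noise entries are independent. After each round, $Y_{t,i}$ is fed back to the sensors. The power constraint is
\begin{equation}
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{i=1}^r\E\|X_{n,t,i}\|^2\le\mathcal E\quad\text{for every }n.\label{eq:power}
\end{equation}
The case $r=1$ is the slot of \cite{tang}: estimate, schedule, transmit. If $r\ge2$, a sensor can, for example, spend its own energy on a further pilot before sending data. Orthogonal subchannels are a special case.

\begin{definition}
The \emph{public information} consists of an independent random seed $\xi$ and the estimates and outputs revealed so far. A \emph{policy} chooses $\mathcal G(t)$ as a function of the public information, and $X_{n,t,i}$ as a function of the public information and $b_n(1),\dots,b_n(t)$. At the end of slot $t$ it uses the public information to report, for each $n$, a time stamp $s_n(t)\le t$ and a value $\hat b_n(t)$.
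\end{definition}

Private randomness is covered by including it in $\xi$.

\subsection{Age of Information}

The AoI of sensor $n$ at the end of slot $t$ is
\[
x_n(t)=\begin{cases}t-s_n(t)+1,&\hat b_n(t)=b_n(s_n(t));\\ \infty,&\text{otherwise.}\end{cases}
\]
This is the usual AoI when the report is correct, and an undetected error earns no credit. Let $x_{(k)}(t)$ be the $k$-th largest of $x_1(t),\dots,x_N(t)$.

\subsection{Problem Formulation}

\begin{pb}[Optimal Network Deadline]
Given $\delta\in(0,1)$ and $1\le k\le N$, find the least integer $D=D_k^*$ for which some policy satisfies \eqref{eq:grant}, \eqref{eq:power} and
\begin{equation}
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\Pr\big(x_{(k)}(t)\le D\big)\ge\delta.\label{eq:goal}
\end{equation}
\end{pb}

The parameters $\alpha\in(0,1]$, $\kappa>0$, $\mathcal E>0$, $\delta$, $B$, $L$ and $r$ are fixed. The letters $c,C$ denote positive constants that depend only on them and may change from line to line. We assume throughout that $N$ exceeds such a constant. No constant depends on $N$, $W$, $k$ or $\sigma\in[0,1]$. Put
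\[
y=N/k,\qquad v=\ln(1/\sigma^2),\qquad \ell=3+\ln(1+\ln y),\qquad\beta=1+L+\dots+L^r,
\]
\[
J_0=\log^*\min\{y,\sigma^{-2}\},\qquad J_1=\log_\beta\Big(1+\frac{\ln y}{1+v}\Big),\qquad J_2=\log_\beta(1+\sigma^2\ln y).
\]
For $\sigma=0$ we have $v=\infty$ and $J_1=J_2=0$. Note that $J_1,J_2\le2\ell$ and $J_0\le C\ln\ell$.

\section{Problem Resolution}

\subsection{Single Sensor Likelihood Ratios}

Fix a policy and a deadline $D$ that satisfy \eqref{eq:grant}--\eqref{eq:goal}. We first select a window in which the policy uses little energy.

\begin{lemma}\label{lem:window}
There are $D$ consecutive slots, which we renumber $1,\dots,D$, such that $\Pr(x_{(k)}(D)\le D)\ge\delta/2$ and
\begin{equation}
\sum_{n,i}\E\|X_{n,t,i}\|^2\le(8\mathcal E/\delta)Nt^2,\qquad t=1,\dots,D.\label{eq:window}
\end{equation}
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:power}, the quantity $\sum_{t=1}^Dt^{-2}\sum_{n,i}\E\|X_{n,t_0+t,i}\|^2$ has upper time average at most $2\mathcal EN$ over $t_0$. It therefore exceeds $8\mathcal EN/\delta$ on a set of upper density at most $\delta/4$. If all other windows had success probability below $\delta/2$, the left side of \eqref{eq:goal} would be at most $3\delta/4$.
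\end{IEEEproof}

Describe an outcome by $(\xi,b,g,h,Y)$. Let $\varphi_n$ flip the first bit of each of $b_n(1),\dots,b_n(D)$ and leave everything else, \emph{including the outputs}, unchanged. It changes neither the schedule, nor the reports, nor the inputs of other sensors. When the sensor and round are clear, write $X$ for the input of $n$ and $X'=X\circ\varphi_n$. Define
\[
R=Y-\sum_{n'\ne n}h_{n'}X_{n'}^H=Z+h_nX^H,\qquad f(h,V)=\exp\big(2\operatorname{Re}(h^HRV)-\|h\|^2\|V\|^2\big).
\]
Since $f(h,V)=\exp(\|R\|^2-\|R-hV^H\|^2)$, likelihood ratios of the outputs, flipped against unflipped, can be written in terms of $f$. We use two of them.

Given $(\xi,b,g,h)$, the ratio $\Gamma_n$ is the product of $f(h_n,X')/f(h_n,X)$ over the rounds so far. In one round, $\ln\Gamma_n$ changes by
\begin{equation}
2\operatorname{Re}\big(h_n^HZ(X'-X)\big)-\|h_n\|^2\|X'-X\|^2.\label{eq:increment}
\end{equation}
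The ratio $\tilde\Gamma_n$ is obtained when the channels of sensor $n$ are not given. The first $i$ rounds of slot $t$ multiply it by
\begin{equation}
\frac{\int\prod_{j\le i}f_j(h,X'_j)\,\nu(dh)}{\int\prod_{j\le i}f_j(h,X_j)\,\nu(dh)},\qquad\nu=\mathcal{CN}(g_n(t),\sigma^2I_L),\label{eq:mixture}
\end{equation}
where $j$ indexes rounds. Both ratios equal $1$ before the window.

The map $\varphi_n$ is an involution that preserves the law of the samples, and all output densities are positive. Hence
\begin{equation}
\E[\Gamma_n\cdot(F\circ\varphi_n)]=\E F\label{eq:change}
\end{equation}
for every $F\ge0$ that involves no outputs later than those in $\Gamma_n$. The same holds for $\tilde\Gamma_n$ if $F$ does not involve $h_n$. In particular, with a minus sign denoting the value before a round,
\begin{equation}
\E[\Gamma_n^-\|X'\|^2]=\E[\tilde\Gamma_n^-\|X'\|^2]=\E\|X\|^2.\label{eq:altenergy}
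\end{equation}

The next lemma turns these single sensor quantities into a bound for the network. It needs no independence between sensors.

\begin{lemma}\label{lem:flip}
Suppose that at the end of the window $\sum_n\min\{\Gamma_n,1\}\ge Ne^{-u}$ with probability at least $1-\delta/4$. Then $u\ge\ln y-\ln(5/\delta)$. The same holds for $\tilde\Gamma_n$.
\end{lemma}
\begin{IEEEproof}
Call $n$ fresh if $x_n(D)\le D$, and stale otherwise. Let $A$ be the event that fewer than $k$ sensors are stale. If $A$ holds and $n$ is fresh, then after applying $\varphi_n$ sensor $n$ is stale and at most $k$ sensors are stale. By \eqref{eq:change},
\[
\E\Big[\ind_A\sum_{n\text{ fresh}}\Gamma_n\Big]\le\sum_n\Pr(n\text{ is stale, at most }k\text{ are stale})\le k.
\]
With probability at least $\delta/4$, both $A$ and the assumed event hold, and then the inner sum is at least $Ne^{-u}-k$. So $Ne^{-u}\le k+4k/\delta\le5k/\delta$.
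\end{IEEEproof}

Finally, let $\zeta(V)=\|ZV\|/\|V\|$, with $\zeta(0)=0$. The vectors $X$ and $X'$ are independent of the noise of their round. For either of them, $\E\zeta^2\le L$ and $\Pr(\zeta>z)\le Le^{-z^2/L}$.

\subsection{Lower Bounds for All Policies}

The first bound is the cost of the scheduling constraint.

\begin{theorem}\label{th:grant}
$D_k^*\ge J_2/\alpha-C\ln\ell$.
\end{theorem}
\begin{IEEEproof}
We may assume $\sigma>0$ and $D\le2\ell/\alpha\le N$. The window contains at most $MD\le N(\alpha D+1)$ scheduled sensor--slot pairs. By Markov's inequality, at least $N/(D+2)$ sensors are scheduled at most $\alpha D+2$ times.

Call $n$ \emph{typical} if in every round of the window each of
\[
\|g_n\|^2,\quad\|h_n\|^2,\quad\|X\|^2,\quad\tilde\Gamma_n^-\|X'\|^2,\quad\zeta(X)^2,\quad\zeta(X')^2
\]
is at most $a$. By \eqref{eq:window} and \eqref{eq:altenergy}, the expected number of atypical sensors is at most $CND^3/a$. Let $a\ge1$ be a large constant times $D^4$. Then, with probability at least $1-\delta/4$, at least $N/(2D+4)$ sensors are typical and are scheduled at most $\alpha D+2$ times.

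Consider such a sensor. In a slot where it is not scheduled, $X=X'=0$ and $\tilde\Gamma_n$ does not change. Suppose that a scheduled slot starts with $\tilde\Gamma_n\ge e^{-w_0}$, where $w_0\ge0$. We show by induction that $\tilde\Gamma_n\ge e^{-w_i}$ after round $i$, for the increasing sequence
\begin{equation}
w_i=w_0+Lw_{i-1}+Ca^2/\sigma^2.\label{eq:wrec}
\end{equation}
For $V\in\{X,X'\}$, typicality gives $\|RV\|\le(\sqrt a+a)\|V\|\le2a\|V\|$. Writing $s=\|h\|\|V\|$, we obtain
\[
e^{-4as-s^2}\le f(h,V)\le e^{4as-s^2}\le e^{4a^2}.
\]
So the denominator of \eqref{eq:mixture} is at most $e^{4ra^2}$. For $j\le i$, typicality and the induction hypothesis give $\|X_j'\|^2\le ae^{w_{i-1}}$. Restrict the numerator to the ball $\|h\|^2\le\theta:=\sigma^2e^{-w_{i-1}}/a$. There every factor is at least $e^{-4a-1}$. The ball has volume $(\pi\theta)^L/L!$, so its $\nu$-measure is at least
\[
\frac{(\theta/\sigma^2)^L}{L!}\exp\big(-(\sqrt a+1)^2/\sigma^2\big).
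\]
These bounds prove the induction step.

By \eqref{eq:wrec}, $w_r\le\beta(w_0+Ca^2/\sigma^2)$. After at most $\alpha D+2$ scheduled slots, $-\ln\tilde\Gamma_n\le CD^8\beta^{\alpha D}/\sigma^2$. Lemma~\ref{lem:flip}, with $u$ equal to this bound plus $\ln(2D+4)$, gives $1+\sigma^2\ln y\le CD^8\beta^{\alpha D}$. Take logarithms and use $D\le2\ell/\alpha$.
\end{IEEEproof}

The second bound is the cost of deep fades. It holds even if every sensor is always scheduled.

\begin{theorem}\label{th:fade}
$D_k^*\ge J_1-C$. If $L=1$, then $D_k^*\ge J_0+J_1-C$.
\end{theorem}
\begin{IEEEproof}
The proof is given in the Appendix.
\end{IEEEproof}

\subsection{Pooled Error Correction}

We now design a procedure that delivers one bit from each of at most $n_0\le N$ participating sensors. The BS stores a guess of each bit. Let $S$ be the set of participants whose guess is wrong. Through the feedback, each sensor knows whether it belongs to $S$. The BS does not know $S$, so corrections are sent over shared channel uses.

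Fix $\lambda$ such that a $\mathcal{CN}(0,I_L)$ vector has squared norm above $\lambda$ with probability $1/64$. A \emph{correction round} uses $K$ tables of $m$ channel uses each, with $K$ odd, and an energy rule $P(\cdot)$. We call these channel uses cells.
\begin{enumerate}
\item The seed assigns to each participant one uniformly random cell per table, independently of everything else.
\item Each $n\in S$ sends $\sqrt{P(g_n)}$ in its $K$ cells. The others are silent.
\item The BS marks the cells whose output has squared norm above $\lambda$. It flips the guess of each participant with a majority of marked cells.
\end{enumerate}

Let $\mathcal F$ be the set of \emph{faded} participants, those with $\|h_n\|^2P(g_n)\le4\lambda$. A cell is \emph{dirty} for $n$ if its noise has squared norm above $\lambda$, or if it is assigned to a member of $S\setminus\{n\}$. Let $\mathcal J$ be the set of participants with a majority of dirty cells. By the triangle inequality, a cell of $n$ that is not dirty is marked if $n\in S\setminus\mathcal F$, and is unmarked if $n\notin S$. The new error set therefore satisfies
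\begin{equation}
S'\subseteq(S\cap\mathcal F)\cup\mathcal J.\label{eq:incl}
\end{equation}

\begin{lemma}\label{lem:pool}
Let $m\ge N^{3/4}$ and $K\le N^{1/10}$. Condition on the past and on the channels, and suppose $|S|\le m/32$. Then $\Pr(n\in\mathcal J)\le2^{-K}$ for every $n$, and $|\mathcal J|\le n_02^{-K}+2N^{3/4}$ except with probability $e^{-N^{1/3}}$.
\end{lemma}
\begin{IEEEproof}
The cells of $n$ are dirty independently, each with probability at most $1/16$. A majority is dirty with probability at most $2^K16^{-K/2}=2^{-K}$.

For the second claim we apply the bounded differences inequality three times. Except with probability $Ke^{-m/2048}$, the noise exceeds $\lambda$ in at most $m/32$ cells of each table. Given such noise, the bound $2^{-K}$ still holds. Moving one cell of one member of $S$ affects, within $S$, only that member, at most one user of the old cell and at most one user of the new cell. So $|\mathcal J\cap S|\le|S|2^{-K}+N^{3/4}$ except with probability $\exp(-2\sqrt N/(9K))$. Given also the cells of $S$, the other participants belong to $\mathcal J$ independently, each with probability at most $2^{-K}$. Their number exceeds its mean by $N^{3/4}$ with probability at most $e^{-2\sqrt N}$.
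\end{IEEEproof}

Let $u_0$ be a large constant and $u^*=u_0+2\ln y$. For a \emph{dropout threshold} $\vartheta\in[0,1]$, put
\[
\bar u=\max\{v/4,\ \vartheta/(8L\sigma^2)\},\qquad\text{with }\bar u=\infty\text{ if }\sigma=0.
\]

\begin{lemma}\label{lem:proc}
There is a constant $P_0$, depending only on $u_0$ and $L$, with the following property. Let $T_0\ge1$, and let the participants be chosen before the procedure starts and be scheduled in all of its slots. Then there is a procedure such that:
\begin{enumerate}
\item[(a)] It has $T_0$ opening slots, then at most $\log^*\min\{\bar u,u^*\}$ inversion slots, then at most $\log_\beta^+(u^*/\max\{\bar u,1\})+2$ ramp slots. These numbers are deterministic.
\item[(b)] A participant drops out in an inversion slot if $\|g_n\|^2<\vartheta$, which has probability at most $2\vartheta$. Each sensor remains to the end with a wrong guess with probability at most $e^{-u^*}$.
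\item[(c)] The expected energy of each sensor is at most $P_0+1$.
\item[(d)] An opening slot needs $\lceil n_0/T_0\rceil$ channel uses. The numbers of channel uses per round in the later slots sum to at most $6n_0/u_0+N^{5/6}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Sensors that have dropped out are silent and are removed from $S$. Say that the procedure is at \emph{level} $u$ if $\Pr(n\in S)\le e^{-u}$ for all $n$ and, outside an exceptional event,
\[
|S|\le n_0e^{-u^{2/3}}+3N^{3/4}.
\]
A slot that starts at level $u$ takes $m$ to be $32$ times this bound, rounded up. There will be $O(\ln N)$ rounds, each adding at most $2e^{-N^{1/3}}$ to the probability of the exceptional event. All levels will be $O(\ln N)$. That probability is therefore negligible beside $e^{-2\beta u}$ at every level $u$, and we absorb it below.

\emph{Opening slots.} Each participant sends its bit by on--off keying, with energy $P_0$, in a channel use of its own. For large $P_0$, an energy detector errs with probability at most $e^{-u_0}$, independently across sensors. This gives level $u_0$.

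\emph{Inversion slots.} While $u<\min\{\bar u,u^*\}$, let $u'=\min\{e^{\sqrt u},\bar u,u^*\}$. As $\bar u>u_0$, we have $\sigma^2\le1/2$, so $\Pr(\|g_n\|^2<x)\le2x$ for all $x\ge0$. Run one correction round, with $K$ the least odd integer above $3u'$ and
\[
P(g)=\frac{16\lambda}{\|g\|^2}\,\ind\{\|g\|^2\ge\theta\},\qquad\theta=\max\{\vartheta,e^{-2u'}\}.
\]
The condition $u'\le\bar u$ gives $\theta\ge8L\sigma^2u'$. A sensor that does not drop out is faded only if $\|g_n\|^2<e^{-2u'}$ or $\|e_n\|^2\ge\theta/4$. These events are independent across sensors and have total probability at most $(2+L)e^{-2u'}$. Also $2^{-K}\le e^{-2u'}$. By \eqref{eq:incl}, Lemma~\ref{lem:pool} and the bounded differences inequality, the procedure reaches level $u'$.

The set $S$ at the start of the slot is independent of the current estimates, and $\E P(g_n)\le C\ln(e/\theta)\le Cu'$ with $C$ depending only on $L$. The expected energy is thus at most $Ce^{-u}Ku'\le1/u$. Moreover $Km\le n_0/u+N^{4/5}$.

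A full step $u'=e^{\sqrt u}$ satisfies $\sqrt{u'}/4\ge\exp(\sqrt u/4)$. Hence there are at most $\log^*\min\{\bar u,u^*\}$ inversion slots.

\emph{Ramp slots.} While $u<u^*$, run $r$ correction rounds in each slot, with $K$ the least odd integer above $3\beta u$. Round $i$ uses the constant energy rule $P_i=e^{w_{i-1}}/u^3$, where
\[
w_0=u,\qquad w_i=u+Lw_{i-1}-4L\ln u.
\]
Then $u\le w_i\le\beta u$, and $w_r\ge\beta u-4L\beta\ln u$. A sensor is faded in round $i$ with probability at most $p_i=(4\lambda u^3)^Le^{-Lw_{i-1}}$, independently of the other sensors and of the error set $S_0$ at the start of the slot. By \eqref{eq:incl}, the error set after round $i$ satisfies both
\[
S_i\subseteq\mathcal F_i\cup\mathcal J_i\qquad\text{and}\qquad S_i\subseteq(S_0\cap\mathcal F_i)\cup\mathcal J_1\cup\dots\cup\mathcal J_i.
\]
Since $p_i+2^{-K}\le e^{-(\beta u)^{2/3}}$, the first inclusion gives $|S_i|\le n_0e^{-(\beta u)^{2/3}}+3N^{3/4}$ outside the exceptional event. So Lemma~\ref{lem:pool} applies again in the next round. The second inclusion gives
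\[
\Pr(n\in S_i)\le e^{-u}p_i+(r+1)e^{-2\beta u}\le e^{-w_i}.
\]
The slot therefore ends at level $w_r$. Its expected energy is at most $rK/u^3\le1/u$, and again $Km\le n_0/u+N^{4/5}$.

The relative losses $4L(\ln u)/u$ have a sum below $1/2$ when $u_0$ is large. So $j$ ramp slots multiply the level by at least $\beta^j/2$, which completes (a) and (b). The sum of $1/u$ over the starting levels of all inversion and ramp slots is at most $6/u_0$. This gives (c) and (d).
\end{IEEEproof}

\subsection{Proposed Scheduling Algorithm}

To deliver a sample we run $B$ copies of the procedure, one per bit. Different copies and different procedures always use disjoint channel uses.

\emph{Policy for $\alpha=1$.} Every $T_0$ slots, start a procedure with $\vartheta=0$ for the current samples of all sensors. Report the result of the latest procedure that has ended.

\emph{Policy for $\alpha<1$.} Let $q=\lceil6\ell/\alpha\rceil$ and $p=\lfloor\alpha q\rfloor-2$. Split the sensors into $q$ groups of size at most $n_0=\lceil N/q\rceil$. By Lemma~\ref{lem:proc}(a), once $u_0$ and $T_0$ are fixed there is a constant $C_0\ge1$ such that every procedure has at most $C_0\ell$ slots, whatever its threshold. Put
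\[
Q=\frac N{C_0\ell q^2},\qquad\vartheta=\frac Q{4C_0\ell n_0}\ \ge c\ell^{-3}.
\]
\begin{enumerate}
\item Schedule the groups cyclically, $p$ groups per slot. Counting only these slots, each group starts a \emph{regular} procedure with threshold $\vartheta$ for its current samples every $T_0$ slots.
\item When the inversion slots of a regular procedure end, its dropouts start a \emph{priority} procedure with threshold $0$ for the same samples. They are scheduled in every slot until it ends. If there are more than $Q$ dropouts, this procedure is run with no participants.
\item Report the latest samples for which both procedures have ended. For dropouts, use the result of the priority procedure.
\end{enumerate}
Sensors with good estimates thus reach a high level quickly and then take turns. The few with poor estimates start from a lower level but never wait.

\begin{theorem}\label{th:ach}
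For suitable constants $u_0$ and $T_0$, the proposed policy satisfies \eqref{eq:grant} and \eqref{eq:power}, and needs at most $\kappa N$ channel uses per round. It achieves $\Pr(x_n(t)>D)\le(1-\delta)y^{-2}$ for all $n$ and $t\ge D$, where
\[
D\le\begin{cases}J_0+J_1+C,&\alpha=1;\\ \max\{J_1,J_2/\alpha\}+C\ln\ell,&\alpha<1.\end{cases}
\]
\end{theorem}
\begin{IEEEproof}
For $\alpha=1$, set $q=1$ and $n_0=N$.

\emph{Bandwidth and power.} Procedures of the same group and kind start at least $T_0$ of their own slots apart. At any time at most one is in its opening slots, and the others are at different stages. By Lemma~\ref{lem:proc}(c) and (d), the average power is at most $2B(P_0+1)/T_0$, and a round needs at most
\[
2qB\big(\lceil n_0/T_0\rceil+6n_0/u_0+N^{5/6}\big)
\]
channel uses. Both limits are met by choosing first $u_0$, then $T_0$, then $N$ large.

\emph{Scheduling constraint.} For $\alpha<1$, each group has at most $C_0\ell$ priority procedures running. The number of scheduled sensors is therefore always at most
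\[
pn_0+qC_0\ell Q\le(\alpha q-2)(N/q+1)+N/q\le\alpha N,
\]
because $N\ge q^2$.

\emph{Errors.} Sensors drop out of a regular procedure independently, and the expected number that do is at most $2\vartheta C_0\ell n_0=Q/2$. The number exceeds $Q$ with probability at most $\exp(-Q^2/(2N))\le e^{-u^*}$. By Lemma~\ref{lem:proc}(b), a report is wrong with probability at most $3Be^{-u^*}$. This is at most $(1-\delta)y^{-2}$ for large $u_0$.

\emph{Age.} With threshold $0$ we have $\bar u=v/4$, so a procedure has at most $J_0+J_1+C$ slots. This settles $\alpha=1$. For $\alpha<1$, a group receives $j$ cyclic slots within any $\lceil jq/p\rceil$ consecutive slots, and $q/p\le(1+1/\ell)/\alpha$. A regular procedure has at most $T_0+\log^*u^*\le C\ln\ell$ opening and inversion slots. Its number of ramp slots is at most
\[
\log_\beta^+(8L\sigma^2u^*/\vartheta)+2\le J_2+C\ln\ell.
\]
As $J_2\le2\ell$, it ends within $J_2/\alpha+C\ln\ell$ slots of the sampling time. The priority procedure starts within $C\ln\ell$ slots of that time and lasts at most $J_1+C\ln\ell$ slots. New samples enter at least once every $\lceil T_0q/p\rceil\le C$ slots.
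\end{IEEEproof}

We can now state the main result.

\begin{theorem}\label{th:main}
In the model of Section II, fix $\alpha,\kappa,\mathcal E,\delta,B,L,r$. There is a constant $C$ such that for all $N\ge C$, $W\ge\kappa N$, $\sigma\in[0,1]$ and $1\le k\le N$,
\begin{equation}
\Big|D_k^*-\max\Big\{J_1,\frac{J_2}\alpha\Big\}\Big|\le C\ln\ell.\label{eq:main}
\end{equation}
If $\alpha=1$, then $J_1-C\le D_k^*\le J_0+J_1+C$. If $\alpha=1$ and $L=1$, then
\begin{equation}
|D_k^*-J_0-J_1|\le C.\label{eq:exact}
\end{equation}
The proposed policy attains these upper bounds with success probability at least $1-(1-\delta)k/N$ in every sufficiently late slot.
\end{theorem}
\begin{IEEEproof}
The lower bounds are Theorems~\ref{th:grant} and \ref{th:fade}. By Theorem~\ref{th:ach} and Markov's inequality, at least $k$ sensors miss the deadline with probability at most $(1-\delta)/y\le1-\delta$. So \eqref{eq:goal} holds. For \eqref{eq:main} with $\alpha=1$, use $J_0\le C\ln\ell$.
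\end{IEEEproof}

\section{Discussion}

\subsection{Required Estimation Accuracy}

\begin{corollary}
Under the assumptions of Theorem~\ref{th:main}, as $N\to\infty$:
\begin{enumerate}
\item[(a)] For each fixed $\sigma>0$, $D_1^*=\alpha^{-1}\log_\beta\ln N+O(\log\log\log N)$.
\item[(b)] If $\sigma^2=(\ln N)^{-\gamma}$ with fixed $\gamma\ge0$, then
\[
D_1^*=\max\Big\{1,\frac{1-\gamma}\alpha\Big\}\log_\beta\ln N+O(\log\log\log N).
\]
\item[(c)] If $\alpha=L=1$, then $D_1^*=\log^*N+O(1)$ if and only if $\sigma^2\le N^{-\Omega(1)}$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Parts (a) and (b) follow by substitution in \eqref{eq:main}. For (c), use \eqref{eq:exact}. If $v\ge\ln\ln N$, then $J_0=\log^*N-O(1)$, and $J_1$ is bounded exactly when $v=\Omega(\ln N)$. If $v<\ln\ln N$, then $J_1-\log^*N\to\infty$.
\end{IEEEproof}

Estimation accuracy therefore matters on two different scales. An error variance of $(\ln N)^{-(1-\alpha)}$ removes the first-order cost of scheduling. To match perfect estimates within a bounded number of slots, in the setting of (c), the variance must be polynomially small in $N$. Constant factors in power or bandwidth do not affect the leading term. An additional feedback round does: with one antenna, going from $r=1$ to $r=2$ changes $\log_2\ln N$ to $\log_3\ln N$.

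\subsection{Peak Power and Other Limitations}

The proposed policy sends rare pulses whose energy can be polynomial in $N$. Unbounded energies are necessary. With a fixed finite table of power levels, as in \cite{tang}, the deadline is at least logarithmic even for perfect estimates.

\begin{proposition}
If a policy satisfies \eqref{eq:grant}--\eqref{eq:goal} and always has $\|X_{n,t,i}\|^2\le P$, then $4LrPD+1\ge(\delta/4)\ln(\delta y/5)$.
\end{proposition}
\begin{IEEEproof}
By \eqref{eq:increment}, $\E[-\ln\Gamma_n]\le4LrPD$. Also $\E\ln^+\Gamma_n\le\E\Gamma_n=1$. With probability at least $1-\delta/4$, the average of $\ln^+(1/\Gamma_n)$ over $n$ is therefore at most $u=4(4LrPD+1)/\delta$. Jensen's inequality then gives $\sum_n\min\{\Gamma_n,1\}\ge Ne^{-u}$, and Lemma~\ref{lem:flip} applies.
\end{IEEEproof}

The results are asymptotic, and the constants have not been optimized. The policy needs only one feedback bit per channel use, but that bit must be noiseless. We have not determined the term of order $\ln\ell$ for $\alpha<1$, nor the $\log^*$ term for $L\ge2$.

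\section{Conclusion}

We determined how the best deadline for the stalest sensors scales in a Rayleigh fading network with fixed-length updates, noiseless feedback, linear bandwidth and average power constraints. Unresolved deep fades and undetected errors give two lower bounds that hold for every policy. Pooled corrections, together with priority for sensors with poor estimates, attain the larger of the two up to $O(\log\log\log N)$ slots. For a fixed estimation error, scheduling only $M$ of the $N$ sensors multiplies the deadline by $N/M$ to first order. An error variance that decays like a suitable power of $\ln N$ removes this loss.

\appendix[Proof of Theorem \ref{th:fade}]

We track sensors about whose samples the outputs have revealed almost nothing. If $\sigma=0$ and $L\ge2$ there is nothing to prove, so we exclude that case. Define
\[
\Phi(u)=\beta z+C_1\ln z\ \text{ with }z=u+Lv,\qquad\Psi(u)=\begin{cases}e^{2u},&L=1;\\ \infty,&L\ge2.\end{cases}
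\]
Here $\Phi=\infty$ if $\sigma=0$, and $C_1$ is fixed below in terms of $L$ and $r$. Let $u_0$ be a large constant, unrelated to that of Section III, and put $u_t=\min\{\Phi(u_{t-1}),\Psi(u_{t-1})\}$. Then $u_t\ge2^tu_0$.

Call sensor $n$ \emph{hidden} as long as $\ln\Gamma_n$ has decreased by at most $1/u_{t-1}$ in each round of each slot $t$ of the window so far. A hidden sensor has $\Gamma_n\ge e^{-2r/u_0}\ge1/e$. Let $A_t$ be the event that at least $Ne^{-u_t}$ sensors are hidden after slot $t$. The event $A_0$ is certain. We claim that
\begin{equation}
\Pr(A_{t-1}\setminus A_t)\le1/u_{t-1}\qquad\text{whenever }t\le D\text{ and }u_t\le\ln N.\label{eq:claim}
\end{equation}

Fix such a $t$ and write $u=u_{t-1}$. Let $\eta_{n,i}=\max\{\|X\|^2,\|X'\|^2\}$ in round $i$ of slot $t$. By \eqref{eq:window} and \eqref{eq:altenergy},
\begin{equation}
\sum_{n,i}\E\big[\eta_{n,i}\,\ind\{n\text{ is hidden before round }i\}\big]\le(1+e)(8\mathcal E/\delta)Nt^2\le Nu.\label{eq:budget}
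\end{equation}

\emph{Case 1: $u_t=\Phi(u)$.} Set $\theta_{-1}=1$, $\theta_0=\sigma^2$, and recursively
\[
m_i=Ne^{-u}z^{-3(i+1)}\theta_i^L\quad(i\ge-1),\qquad P_i=\frac{z^3N}{m_{i-1}},\quad\theta_i=\frac{\sigma^2}{z^5P_i}\quad(i\ge1).
\]
The numbers $w_i=\ln(N/m_i)$ satisfy $w_0=z+3\ln z$ and $w_i=w_0+Lw_{i-1}+(8L+3i)\ln z$ for $i\ge1$. Hence $m_i$ and $\theta_i$ are nonincreasing, and we can fix $C_1$ so that $\frac34m_r\ge Ne^{-\Phi(u)}\ge1$. With $\rho_i=z^{-1}(\theta_i/\theta_{i-1})^L$, we have $m_i=z^{-2}\rho_im_{i-1}$ for $i\ge0$. Define nested sets
\begin{align*}
\mathcal C_0&=\{n\text{ hidden at the start of the slot}:\ \|g_n\|^2\le\sigma^2,\ \|h_n\|^2\le\theta_0\},\\
\mathcal C_i&=\{n\in\mathcal C_{i-1}:\ \eta_{n,i}\le P_i,\ \|h_n\|^2\le\theta_i\},\qquad1\le i\le r.
\end{align*}

\emph{Most members stay hidden.} Call a sensor \emph{noisy} if $\zeta(X)>z$ or $\zeta(X')>z$ in some round of the slot. The expected number of noisy sensors is at most $2rLNe^{-z^2/L}\le m_r/(4z^2)$. So at most $m_r/4$ are noisy, except with probability $z^{-2}$. A member of $\mathcal C_i$ that is not noisy is hidden after round $i$, because in each round $j\le i$ the increment \eqref{eq:increment} is at least
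\[
-4z\sqrt{\theta_jP_j}-4\theta_jP_j\ge-8z^{-3/2}\ge-1/u.
\]

\emph{Many members can enter the next set.} For $i\ge1$, call $n$ \emph{eligible} at step $i$ if
\[
n\in\mathcal C_{i-1},\qquad\eta_{n,i}\le P_i,\qquad\|R_jX_j\|\le2z\sqrt{P_j}\ \text{ for all rounds }j<i.
\]
The last condition holds for each member of $\mathcal C_{i-1}$ that is not noisy, since $\|R_jX_j\|\le z\sqrt{P_j}+\sqrt{\theta_j}P_j$. By \eqref{eq:budget} and Markov's inequality, at most $m_{i-1}/4$ sensors are hidden before round $i$ and have $\eta_{n,i}>P_i$, except with probability $4z^{-2}$. Outside these exceptional events, $|\mathcal C_{i-1}|\ge m_{i-1}$ implies that at least $m_{i-1}/2$ sensors are eligible. At step $0$, call every hidden sensor eligible. On $A_{t-1}$ there are at least $m_{-1}$ of them.

\emph{The policy cannot tell which members will enter.} For $i\ge1$, let $\mathcal H_n$ be generated by the seed, all samples and estimates, all channels other than $h_n(t)$, the outputs before round $i$, and the event $\{\|h_n(t)\|^2\le\theta_{i-1}\}$. Both the eligibility of $n$ and the set $\mathcal C_i\setminus\{n\}$ are $\mathcal H_n$-measurable. If $n$ is eligible, the conditional density of $h_n(t)$ on the ball $\|h\|^2\le\theta_{i-1}$ is proportional to
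\[
\exp(-\|h-g_n\|^2/\sigma^2)\prod_{j<i}f_j(h,X_j).
\]
The first factor lies in $[e^{-4},1]$. The logarithm of the product is at most $r(4z^{-3/2}+z^{-5})\le1/2$ in absolute value. Comparing volumes, the smaller ball has conditional probability at least $e^{-5}(\theta_i/\theta_{i-1})^L$. Hence
\begin{equation}
\Pr(n\in\mathcal C_i\mid\mathcal H_n)\ge\rho_i\,\ind\{n\text{ is eligible}\}.\label{eq:insert}
\end{equation}
This also holds for $i=0$, with $\mathcal H_n$ generated by the earlier slots and by the current estimates and channels of the other sensors. Indeed, $\Pr(\|g_n\|\le\sigma/2,\ \|e_n\|\le\sigma/2)\ge c\sigma^{2L}\ge\rho_0$.

\emph{Counting.} Let $B_i$ be the event that at least $m_{i-1}/2$ sensors are eligible at step $i$ but $|\mathcal C_i|<m_i$. By \eqref{eq:insert},
\begin{align*}
\tfrac12\rho_im_{i-1}\Pr(B_i)&\le\rho_i\sum_n\Pr\big(n\text{ is eligible},\ |\mathcal C_i\setminus\{n\}|<m_i\big)\\
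&\le\sum_n\Pr\big(n\in\mathcal C_i,\ |\mathcal C_i\setminus\{n\}|<m_i\big)\le m_i+1\le2m_i.
\end{align*}
So $\Pr(B_i)\le4z^{-2}$. The exceptional events and $B_0,\dots,B_r$ have total probability at most $(8r+5)z^{-2}\le1/u$. Outside them, $A_{t-1}$ implies $|\mathcal C_r|\ge m_r$, and at least $\frac34m_r$ sensors remain hidden. This proves \eqref{eq:claim} in Case 1.

\emph{Case 2: $L=1$ and $u_t=\Psi(u)$.} Let $\theta=e^{-u_t}$, so that $N\theta\ge1$. Give sensor $n$ the weight $\omega_n=1/(|h_n(t)|^2+\theta)$. The weights are i.i.d., independent of the earlier slots, and at most $1/\theta$. Their mean is at least $e^{-1}\ln(1/\theta)=e^{2u-1}$.

On $A_{t-1}$, the total weight of the sensors hidden at the start of the slot has conditional mean $\mu\ge Ne^{u-1}$ and variance at most $\mu/\theta$. By Chebyshev's inequality it is at least $\mu/2$, except with probability $4e^{1-u}$.

Given the channels and everything before a round, the increment \eqref{eq:increment} is Gaussian with mean $-s$ and variance $2s$, where $s\le4|h_n|^2\eta_{n,i}$. It falls below $-1/u$ with probability at most $8su^2$. This is trivial if $s\ge1/(2u)$, and follows from Chebyshev's inequality otherwise. Since $\omega_n|h_n|^2\le1$, \eqref{eq:budget} shows that the sensors that cease to be hidden in this slot have expected total weight at most $32Nu^3$. That weight exceeds $Ne^{u-1}/4$ with probability at most $128u^3e^{1-u}$.

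The two exceptional probabilities sum to at most $1/u$. Outside these events the remaining weight is at least $Ne^{u-1}/4\ge N$, so at least $N\theta$ sensors remain hidden. This proves \eqref{eq:claim} in Case 2.

\emph{Solving the recursion.} If $u_D\le\ln N$, then \eqref{eq:claim} gives $\Pr(A_D)\ge1-2/u_0\ge1-\delta/4$, and Lemma~\ref{lem:flip} applies with $u=u_D+1$. Otherwise $u_D>\ln y$. In both cases,
\begin{equation}
u_D\ge\ln y-C.\label{eq:final}
\end{equation}

Let $\sigma>0$ and $z_t=u_t+Lv$, so that $z_{t+1}\le\beta z_t+Lv+C_1\ln z_t$. This first gives the crude bound $z_{t+j}\le C^jz_t$, and hence $Lv+C_1\ln z_{t+j}\le C(j+1)z_t$. Dividing the recursion by $\beta^{j+1}$ and summing, we obtain
\begin{equation}
u_{t+j}\le C\beta^j(u_t+v)\qquad\text{for all }t,j\ge0.\label{eq:growth}
\end{equation}
With $t=0$, \eqref{eq:final} and \eqref{eq:growth} give $1+\ln y/(1+v)\le C\beta^D$. Thus $D\ge J_1-C$.

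Now let $L=1$. Let $\tau$ be the first $t\in\{0,\dots,D\}$ with $u_t\ge v$, or $\tau=D$ if there is none. By \eqref{eq:final}, $u_\tau\ge\min\{v,\ln y-C\}$. Since $4u_t\le4e^{2u_{t-1}}\le e^{4u_{t-1}}$, we have $\log^*(4u_\tau)\le\log^*(4u_0)+\tau$. Hence $\tau\ge J_0-C$, which settles $\sigma=0$.

If $\sigma>0$, then either $\tau=0$ or $u_{\tau-1}<v$, so $u_\tau\le C(1+v)$. Applying \eqref{eq:growth} with $t=\tau$ and using \eqref{eq:final} gives $D-\tau\ge J_1-C$. Adding the two bounds yields $D\ge J_0+J_1-C$.\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{kaul} S. Kaul, R. Yates and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{kadota} I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh and E. Modiano, ``Scheduling policies for minimizing age of information in broadcast wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol. 26, 2018.
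\bibitem{talak} R. Talak, S. Karaman and E. Modiano, ``Optimizing age of information in wireless networks with perfect channel state information,'' arXiv:1803.06471.
\bibitem{tangjsac} H. Tang, J. Wang, L. Song and J. Song, ``Minimizing age of information with power constraints: Multi-user opportunistic scheduling in multi-state time-varying channels,'' arXiv:1912.05947.
\bibitem{tang} H. Tang, J. Wang, P. Ciblat and J. Song, ``Optimizing data freshness in time-varying wireless networks with imperfect channel state,'' arXiv:1910.02353.
\bibitem{zhang} X. Zhang, Y. Hong and W. Wang, ``Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs,'' arXiv:2502.06072.
\bibitem{zamir} N. Zamir and I-H. Hou, ``Restless bandits with individual penalty constraints: Near-optimal indices and deep reinforcement learning,'' arXiv:2604.04101.
\bibitem{hong} Y. Hong, X. Zhang, Q. Xie, Y. Chen and W. Wang, ``Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs,'' arXiv:2609.38132.
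\bibitem{baeza} V. Monzon Baeza, ``Decision age: Information freshness under fusion rules in multi-sensor command and control,'' arXiv:2611.26512.
\bibitem{zigangirov} K. Sh. Zigangirov, ``Upper bounds for the error probability for channels with feedback,'' \emph{Probl. Peredachi Inf.}, vol. 6, 1970.
\bibitem{gallager} R. G. Gallager and B. Nakibo\u{g}lu, ``Variations on a theme by Schalkwijk and Kailath,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{sk} J. P. M. Schalkwijk and T. Kailath, ``A coding scheme for additive noise channels with feedback, I: No bandwidth constraint,'' \emph{IEEE Trans. Inf. Theory}, vol. 12, 1966.
\bibitem{caire} G. Caire, G. Taricco and E. Biglieri, ``Optimum power control over fading channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, 1999.
\bibitem{kim} T. T. Kim and A. Guill\'en i F\`abregas, ``Coded modulation with mismatched CSIT over block-fading channels,'' arXiv:0906.0247.
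\bibitem{elgamal} H. El Gamal, G. Caire and M. O. Damen, ``The MIMO ARQ channel: Diversity--multiplexing--delay tradeoff,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{ravi} J. Ravi and T. Koch, ``Scaling laws for Gaussian random many-access channels,'' arXiv:2012.10350.
\bibitem{polyanskiy} Y. Polyanskiy, ``A perspective on massive random-access,'' in \emph{Proc. IEEE ISIT}, 2017.
\bibitem{kowshik} S. S. Kowshik and Y. Polyanskiy, ``Fundamental limits of many-user MAC with finite payloads and fading,'' arXiv:1901.06732.
\bibitem{aldridge} M. Aldridge, O. Johnson and J. Scarlett, ``Group testing: An information theory perspective,'' \emph{Found. Trends Commun. Inf. Theory}, vol. 15, 2019.
\bibitem{mcdiarmid} C. McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}, Cambridge Univ. Press, 1989.
\end{thebibliography}
\end{document}
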